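# A Short Proof that the Query Biased Densest Subgraph Is Local

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu, Jin, Li and Zhang reduce the free rider effect in local community detection by weighting each node with the reciprocal of its penalized hitting probability. Their main guarantee assumes a decay factor $c<1/N_{\max}$, where $N_{\max}$ is the largest number of neighbors of a node. It states that every connected component of a query biased densest subgraph contains a query node. We prove this by estimating the equation that defines the hitting probability once, at a single node. The proof needs no auxiliary lemma, handles any number of query nodes, and works in the larger range $c<2/(N_{\max}+1)$. The same estimate gives their theorem on free riders behind a low degree separator. For weighted graphs with $N_{\max}\ge2$, we show that the constant $2/(N_{\max}+1)$ in the main guarantee cannot be increased, even with one query node.

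## 1. INTRODUCTION

Local community detection asks for a well connected group of nodes around some given query nodes. Maximizing the classic density is a poor way to find one, because a dense but unrelated part of the graph can raise the score. Wu, Jin, Li and Zhang [6] call such a part a *free rider*. Their remedy is the query biased density, which makes a node expensive when a random walk from it is unlikely to reach the query.

The central theorem behind this remedy is a locality guarantee. Suppose that the decay factor of the walk satisfies $c<1/N_{\max}$. With one query node, the query biased densest subgraph is connected and contains that node [6, Theorem 5]. With several, each of its components contains one of them [6, Theorem 6].

In this paper, we give a shorter proof of both statements. Suppose that some component avoids the query, and look at its node of largest proximity. The component has maximum density, so this proximity must be large compared with that density. The component cannot be improved, so the outside neighbors contribute little to this proximity. For small $c$, the two facts are incompatible.

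Section 4 contains the complete proof, for all $c<2/(N_{\max}+1)$. Section 5 gives two supplements on which that proof does not depend: the exclusion of free riders behind a low degree separator, and an example showing that the constant is best possible for weighted graphs.

## 2. RELATED WORK

**Query biased density:** The model and the locality theorem are due to Wu et al. [6]. The guarantee is restated in the survey [3, Section 7.2], and we know of no later proof. Two elementary steps of our argument also occur in [6]: passing to a component, and testing the addition of one node. Section 4.2 compares the two proofs. The proofs of Theorems 6 and 8 of [6] are in an online appendix that we could not consult, so the comparison is with the printed proof of Theorem 5.

**Maximum principles:** Examining an averaging equation where its solution is largest is the classical discrete maximum principle [2]. Wu, Jin and Zhang [7] use the absence of local optima of random walk proximities for nearest neighbor search. For a different objective, regularized PageRank, connectivity of the optimal support is discussed in [4] and proved in [8, Lemma 5], also by ruling out a component without the seed.

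**Densest subgraphs:** In Section 5.2 we certify optimality by distributing edge weights among endpoints. This is the dual of Charikar's linear program [1]. The underlying search problem, in which a dense subgraph must contain given nodes, is studied in [5].

## 3. THE QUERY BIASED DENSITY

In this section, we recall the definitions of [6]. Let $G(V,E)$ be a finite simple undirected graph with positive edge weights and at least one edge. Let $Q\subseteq V$ be a nonempty set of query nodes. Table 1 collects the notation.

**Table 1: Main symbols**

| Symbols | Definitions |
|---|---|
| $N_u$; $N_{\max}$ | set of neighbors of $u$; $\max_u \lvert N_u\rvert$ |
| $w(u,v)$ | weight of the edge $(u,v)$ |
| $w(u)$; $w_{\max}$ | degree $\sum_{v\in N_u}w(u,v)$; $\max_u w(u)$ |
| $G[S]$; $e(S)$ | subgraph induced by $S$; its total edge weight |
| $c$ | decay factor, $0<c<1$ |
| $r(u)$; $\pi(u)$ | proximity of $u$; node weight $1/r(u)$ |
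| $\pi(S)$ | $\sum_{u\in S}\pi(u)$ |

DEFINITION 1. [Proximity] *The penalized hitting probability $r$ is the unique function that equals $1$ on $Q$ and satisfies*

$$
w_{\max}\,r(u)=c\sum_{v\in N_u}w(u,v)\,r(v)\qquad\text{for all }u\notin Q. \tag{1}
$$

We assume that every node is joined to $Q$ by a path, so that $r>0$ and the node weights are finite. This is only a convenience. Any other node has infinite weight and lies in no set of positive density, and the proof of Theorem 1 is unchanged as long as some query node has a neighbor.

DEFINITION 2. [Query Biased Density] *For nonempty $S\subseteq V$, let $\rho(S)=e(S)/\pi(S)$. Let $\rho^*>0$ be the maximum value of $\rho$. Any $G[S]$ with $\rho(S)=\rho^*$ is a query biased densest subgraph.*

## 4. LOCALITY OF THE DENSEST SUBGRAPH

### 4.1 The Theorem and Its Proof

Since $1/N_{\max}\le 2/(N_{\max}+1)$, the following theorem contains Theorems 5 and 6 of [6].

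THEOREM 1. *If $c<2/(N_{\max}+1)$, every connected component of every query biased densest subgraph contains a query node. In particular, if there is one query node, every such subgraph is connected and contains it.*

PROOF. Suppose that a component $G[T]$ of a densest subgraph has no query node. The density of a subgraph is a weighted average of the densities of its components, and none of these exceeds $\rho^*$. Hence $\rho(T)=\rho^*$.

Choose $u\in T$ with the largest proximity, and put $M=w_{\max}\,r(u)>0$. Then $e(T)\le |T|\,w_{\max}/2$ and $\pi(T)\ge |T|/r(u)$, so $\rho^*\le M/2$.

Now consider the sum in (1) at $u$.

- The neighbors inside $T$ contribute at most $w(u)\,r(u)\le M$ in total.
- A neighbor $v$ outside $T$ contributes $w(u,v)/\pi(v)\le\rho^*\le M/2$, since otherwise $\rho(T\cup\{v\})\ge\frac{e(T)+w(u,v)}{\pi(T)+\pi(v)}>\rho^*$.

As $G[T]$ is connected and has an edge, at most $N_{\max}-1$ neighbors of $u$ are outside $T$. Thus (1) gives

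$$
M\;\le\;c\Big(M+(N_{\max}-1)\frac M2\Big)\;=\;c\,\frac{N_{\max}+1}{2}\,M\;<\;M, \tag{2}
$$

a contradiction. □

### 4.2 Comparison with the Original Proof

The proof in [6] constructs a node that improves $T$. It first establishes a separate lemma [6, Lemma 10]: every $u\notin Q$ has a neighbor $v$ with $\pi(v)<\pi(u)\,w(u,v)/w(u)$. It then minimizes $\pi(u)/w(u)$ over $T$ and shows that the neighbor supplied by the lemma lies outside $T$. Finally, it compares $T$ with both $T\setminus\{u\}$ and $T\cup\{v\}$.

The proof above needs no such lemma, no distinguished neighbor, and no deletion test. It bounds the terms of (1) and adds them.

Nor is the lemma used implicitly, because it is false in part of the range of Theorem 1. Take a unit weight star with center $u$ whose $N\ge2$ leaves are the query nodes. Then $r(u)=c$, and the inequality of the lemma reads $1<1/(cN)$. This fails for every $c\ge1/N$.

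## 5. FURTHER CONSEQUENCES

In this section, we apply estimate (2) to free riders and then show that its constant is optimal for Theorem 1.

### 5.1 Excluding Free Riders

The next theorem says that a set lying behind a low degree separator can only lower the density of the target community. Taking $T$ to be a local optimal subgraph and $c<1/N_{\max}$ gives Theorem 8 of [6].

THEOREM 2. *Let $c<2/(N_{\max}+1)$, let $Q\subseteq S$, and let $T$ be nonempty. Suppose that every path from $S$ to $T$ meets a set $L$, and that every $v\in L$ satisfies $w(v)<e(S)/|S|$ and $\pi(v)>\pi(u)$ for all $u\in S$. Then $\rho(S\cup T)<\rho(S)$.*

PROOF. The hypotheses make $S$ disjoint from $L$, and hence from $T$. Put $\lambda=\rho(S)$. For $v\in L$ we have $\pi(S)<|S|\,\pi(v)$, so

$$
w(v)\,r(v)<\lambda. \tag{3}
$$

Let $X$ consist of the nodes outside $L$ all of whose paths to $S$ meet $L$. Then $X$ is disjoint from $S$ and contains $T\setminus L$. All neighbors of nodes of $X$ lie in $X\cup L$. We claim that

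$$
w_{\max}\,r(u)<2\lambda\qquad\text{for all }u\in X. \tag{4}
$$

Otherwise, choose $u\in X$ with the largest proximity, so that $M=w_{\max}r(u)\ge2\lambda$. In (1), the neighbors in $X$ contribute at most $M$ in total. By (3), each neighbor in $L$ contributes at most $M/2$. Whether or not $u$ has a neighbor in $X$, the sum is at most $(N_{\max}+1)M/2$, and we reach the contradiction (2).

Every edge gained by adding $T$ to $S$ has an endpoint in $T\cap L$ or both endpoints in $T\cap X$. By (3) and (4),

$$
e(S\cup T)-e(S)\le\sum_{v\in T\cap L}w(v)+\sum_{u\in T\cap X}\frac{w_{\max}}2<\lambda\,\pi(T).
$$

Since $e(S)=\lambda\pi(S)$, we get $\rho(S\cup T)<\lambda$. □

### 5.2 The Exact Threshold

For $N_{\max}\ge2$, Theorem 1 also holds at $c=2/(N_{\max}+1)$. If the node $u$ in its proof has a neighbor outside $T$, the inside neighbors contribute strictly less than $M$, so the first inequality in (2) is strict. If it has none, (1) gives $M\le cM<M$. The following theorem shows that no larger value of $c$ works for all weighted graphs.

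THEOREM 3. *For every integer $N\ge2$ and every $c$ with $2/(N+1)<c<1$, there is a connected weighted graph with $N_{\max}=N$ and one query node, whose unique query biased densest subgraph omits the query node.*

PROOF. Let $k=N-1$ and let $\varepsilon>0$ be small. Take a query node $q$ and nodes $a_i$, $v_{ij}$, $u_i$ for $i\in\{1,2\}$ and $1\le j\le k$. The edges and their weights are

$$
w(q,a_i)=\varepsilon^4,\qquad w(a_i,v_{ij})=\varepsilon^2,\qquad w(v_{ij},u_i)=\varepsilon,\qquad w(u_1,u_2)=1.
$$

Then $N_{\max}=N$ and $w_{\max}=1+k\varepsilon$. By symmetry, $r$ takes common values $x$, $y$, $z$ on the nodes $a_i$, $v_{ij}$, $u_i$ respectively. Equation (1) becomes

$$
w_{\max}\,x=c(\varepsilon^4+k\varepsilon^2y),\qquad
w_{\max}\,y=c(\varepsilon^2x+\varepsilon z),\qquad
w_{\max}\,z=c(z+k\varepsilon y).
$$

Solving from right to left, as $\varepsilon\to0$ we obtain

$$
z\sim\frac{ck}{1-c}\,\varepsilon y,\qquad y\sim c\,\varepsilon^2x,\qquad x\sim c\,\varepsilon^4.
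$$

Put $\lambda=\rho(\{u_1,u_2\})=z/2$ and $\theta=ck/(2(1-c))$. Then $\lambda\sim\theta\varepsilon y$, which has order $\varepsilon^7$. The hypothesis on $c$ says exactly that $\theta>1$.

Charge the edge $(q,a_i)$ to $a_i$, both edges at $v_{ij}$ to $v_{ij}$, and half of $(u_1,u_2)$ to each of its endpoints. Let $\ell(p)$ be the total weight charged to node $p$. Then $\ell(q)=0$, and

$$
\frac{\ell(a_i)}{\pi(a_i)}=\varepsilon^4x=o(\lambda),\qquad
\frac{\ell(v_{ij})}{\pi(v_{ij})}=(\varepsilon+\varepsilon^2)y\sim\frac{\lambda}{\theta},\qquad
\frac{\ell(u_i)}{\pi(u_i)}=\lambda.
$$

For small $\varepsilon$, every nonempty $S$ therefore satisfies $e(S)\le\sum_{p\in S}\ell(p)\le\lambda\pi(S)$. The last inequality is strict unless $S\subseteq\{u_1,u_2\}$. Single nodes have density zero, so $G[\{u_1,u_2\}]$ is the unique densest subgraph. □

## 6. CONCLUSIONS

The locality of the query biased densest subgraph follows from one estimate of the proximity equation at an extremal node. For weighted graphs with $N_{\max}\ge2$, this estimate also identifies $c\le2/(N_{\max}+1)$ as the exact range in which the guarantee always holds. That range excludes the value $c=0.9$ used in the experiments of [6], so explaining the performance observed there requires further assumptions on the network.
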